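# Tradeoff of age-of-information, reliability and power over all feedback codes: a square-root law and the price of block coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates for monitoring and control have to be fresh, correct, and cheap to transmit. This tradeoff is usually studied for block codes, which finish with one packet before starting the next. We study it over all causal codes, for a memoryless channel with a finite input alphabet, light-tailed log-likelihood ratios, and noiseless feedback. Independent $K$-nat samples are available at will, and the receiver may display a wrong value for at most a fraction $\epsilon=e^{-L}$ of the time. Our main result is that, without an average power constraint, the minimum average age is
$$\frac{L+(1+o(1))\sqrt{2\kappa KL}}{C_1}$$
as $K$ and $L/K$ grow, at any relative speed. Here $C_1$ is Burnashev's constant and $\kappa$ is a single-letter constant of the channel. We have $\kappa=2$ for Gaussian and coherent Rayleigh block-fading channels with symmetric constellations. In this regime the best block policy is asymptotically worse by a factor $3/2$, however it adapts its block-length. Under an average power constraint we characterize the first-order tradeoff, as $\epsilon\to0$, by a deterministic scheduling problem. It follows that, to first order, time-shared fixed-length codes are within a factor $3/2$ of optimal in age and power simultaneously, and that this factor is sharp. We also give conditions, at moderate reliability and at low power, under which they are first-order optimal among all codes.

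## I. Introduction

A controller that acts on remote measurements needs them to be recent and to be right. Recency is measured by the age of information (AoI) [2]. In critical applications a measurement may be only a few bytes long, while the tolerated probability of acting on a wrong value is extremely small. The sensor is often short of energy as well. It is therefore important to know how small the AoI can be for a given reliability and transmit power.

Sudarsanan, Vineeth and Murthy [1] studied this question for a point-to-point link. Their transmitter chooses a block-length for each packet, together with a power that meets a reliability constraint. They found fixed transmission time (FTT) policies to be close to the best adaptive ones when the reliability and the packet generation rate are high. Their comparison is among block codes. We ask what happens when every causal code is allowed, on a link with noiseless feedback.

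Block coding turns out to be most costly at high reliability. A block code spends most of its time confirming a packet that has already been decoded correctly. However, one channel use can confirm many earlier packets at once, and can carry new data while doing so. We determine how much this is worth.

**Prior work:** Waiting between updates was studied in [3], energy-controlled transmission times in [4], and open-loop block-length schedules in [5]. Devassy et al. [6] analyze delay and peak age for short packets, and account for undetected errors in the delay. These papers treat one packet at a time. Najm, Telatar and Nasser [7] ask for the age-optimal coding strategy on an erasure channel, where undetected errors do not arise.

For a single message and noiseless feedback, Burnashev [8] showed that the least mean block-length is asymptotically $K/C+L/C_1$, where $C$ is the capacity. Yamamoto and Itoh [9] attained this with a data phase followed by a confirmation phase. Cost constraints were added in [10]. Our lower bounds use the idea, from [8] and [11], of splitting time when a posterior probability crosses a threshold.

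Confirming old data implicitly, by continuing to send new data, is due to Kudryashov [12]. Sahai and Draper [13] gave a related converse for streaming over the binary symmetric channel. The tradeoff between the data rate and the confirmation rate used below comes from work on unequal error protection [14], [15]. There, a fixed number of sub-messages are available at the start and are decoded together. These works concern error exponents at given rates. In our problem the sampling times are part of the design, the number of packets under confirmation is unbounded, and the main result is a second-order term. We know of no earlier determination of the optimal AoI over all codes under an undetected-error constraint.

**Contributions:** All results are for the feedback model of Section II, in the limit $\epsilon\to0$. The main one is the square-root law stated in the abstract (Proposition 1), which holds without a power constraint as $K\to\infty$ and $L/K\to\infty$. The others are as follows.

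1. We characterize the first-order AoI-power tradeoff for every limiting ratio of $K$ to $L$ (Proposition 2).
2. We show that time-shared FTT policies lose at most a factor $3/2$ in age and power together, which is sharp, and at most a factor $2$ in age at equal power (Proposition 3).
3. We identify regimes in which they lose nothing to first order. Without a power constraint, the answer for $L/K$ small depends on whether a channel constant is below or above $5/3$ (Proposition 4). At low power they are optimal if exactly one input is free and $K/L$ does not vanish (Proposition 5).
4. We evaluate the constants for Gaussian, block-fading and binary-input symmetric channels (Proposition 6).

**Notation:** Information is measured in nats and $\mathrm{KL}$ is relative entropy. We write $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$. Implied constants depend only on the channel and on parameters declared to be fixed.

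## II. System Model and Problem Statement

### A. Model for the channel

The channel is memoryless with a finite input alphabet $\mathcal X$. Input $x$ produces an output with density $W_x$, and the $W_x$ are not all equal. Throughout the paper we assume that for some $\theta>0$ and every $x$,
$$\mathbb E\big[e^{\theta Z(Y)}\mid X=x\big]<\infty,\qquad Z(y)=\max_{x',x''}\Big|\ln\frac{W_{x'}(y)}{W_{x''}(y)}\Big|. \tag{1}$$
This holds for discrete channels with positive transition probabilities and for the Gaussian channels of Section V. Input $x$ uses energy $c(x)$. We measure energy relative to the cheapest input, so $\min c=0$.

For an input distribution $Q$, let $QW$ be the output density, $I(Q)$ the mutual information, and $c(Q)$ the mean energy. The *confirmation rate* of $Q$ is
$$D(Q)=\max_{z\in\mathcal X}\mathrm{KL}(QW\|W_z),$$
and $z(Q)$ denotes a maximizer. We will use the identity
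$$\mathrm{KL}(QW\|W_z)+I(Q)=\sum_xQ(x)\,\mathrm{KL}(W_x\|W_z). \tag{2}$$
Let $C=\max I(Q)$ and $C_1=\max D(Q)=\max_{x,z}\mathrm{KL}(W_x\|W_z)$. Let $x^*$ be an input whose point mass has confirmation rate $C_1$. Define
$$\kappa=\inf_{Q:\,I(Q)>0}\frac{C_1-D(Q)}{I(Q)}.$$
This is the least amount of confirmation given up per nat of new data. By (2), $\kappa\ge1$.

We note some consequences of (1). The log-ratio of any two mixtures of the $W_x$, evaluated at the output $Y_t$ of slot $t$, is bounded by $Z(Y_t)$. After conditional centering, such terms have uniformly bounded exponential moments, and hence bounded variances. By Chernoff's bound, a sum of at most $N$ centered terms exceeds $N^{2/3}$ in absolute value with probability $e^{-\Omega(N^{1/3})}$. Also, $\max_{t\le N}Z(Y_t)$ has mean $O(\ln N)$, and for a constant $c_0$ it exceeds $c_0\ln N$ with probability at most $N^{-3}$.

### B. Transmission policies and the tradeoff problem

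At each time $s=0,1,\dots$ the transmitter observes a sample $M_s$. The samples are independent and uniform on a set of $e^K\ge2$ values. Slot $t$ is the interval $(t-1,t]$. Its input $X_t$ may be any function of $M_0,\dots,M_{t-1}$, the past outputs, and common randomness $U$.

The receiver's information at time $t$ is $\mathcal F_t=\sigma(U,M_0,Y_1,\dots,Y_t)$, where $M_0$ only initializes the display. From it the receiver displays a time stamp $S_t\le t$ and a value $\hat M_t$. The age is $A[t]=t-S_t$. The average age (AAoI) and average power are
$$\overline A=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb EA[t],\qquad \overline P=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,c(X_t).$$
The reliability constraint is
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P\{\hat M_t\ne M_{S_t}\}\le\epsilon=e^{-L}. \tag{3}$$

**AAoI-Power Tradeoff Problem:** Determine $A^*(K,\epsilon,p_c)$, the infimum of $\overline A$ over all policies that satisfy (3) and $\overline P\le p_c$. Without a power constraint we write $A^*(K,\epsilon)$.

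A *block policy* cuts time into blocks at stopping times of $(\mathcal F_t)$. The inputs in a block depend only on $U$, the past outputs, and the sample generated at the start of the block. This allows block-length adaptation, power control, incremental redundancy, and idling. An *FTT policy* is a block policy that uses the same length and the same code in every block.

**Remark 1.** Unlike in [1], samples are available at will, the outputs are fed back, and the receiver is not told when it has made an error.

## III. AAoI-Reliability Tradeoff for Short Packets

**Proposition 1 (square-root law).** *If $K\to\infty$ and $L/K\to\infty$, then*
$$A^*(K,\epsilon)=\frac{L+(1+o(1))\sqrt{2\kappa KL}}{C_1}.$$

No relation between the two limits is required. Thus for every $\eta>0$ there is a $K_0$ such that the factor $1+o(1)$ lies within $1\pm\eta$ whenever $K\ge K_0$ and $L\ge K_0K$. This covers a fixed packet size $K\ge K_0$ with $\epsilon\to0$.

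In this section we put
$$b=L/C_1,\qquad \ell=\kappa K/C_1,$$
so the claim is $A^*=b+(1+o(1))\sqrt{2b\ell}$. Informally, confirming a packet takes $b$ slots, and each new packet delays all confirmations in progress by $\ell$ slots. Sampling every $T$ slots then gives an age of about $b+b\ell/T+T/2$. We show that this is achievable and that no code does better.

### A. An upper bound on the tradeoff

**Pipelined confirmation policy:** Time is divided into frames of $N\ge3$ slots, which are operated independently and identically. The parameters are input distributions $Q_1,\dots,Q_N$ and disjoint *data intervals* $(s_j,u_j]$. The receiver computes
$$\Gamma_t=\sum_{i\le t}\ln\frac{(Q_iW)(Y_i)}{W_{z(Q_i)}(Y_i)}.$$

1. In $(s_j,u_j]$ the transmitter sends $M_{s_j}$, using a fresh random codebook with independent symbols drawn from $Q_t$. In other slots it draws $X_t$ from $Q_t$.
2. At $u_j$ the receiver makes a tentative maximum-likelihood decision on packet $j$. Unless the packet has been dropped, it is *accepted* as soon as $\Gamma_t-\Gamma_{u_j}\ge L+2\ln N$. The freshest accepted packet is displayed. Packets not yet accepted are dropped at the end of the frame.
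3. If a tentative decision is wrong, the transmitter raises an *alarm*. It overrides rule 1 and sends $z(Q_t)$ until that packet is dropped or the frame ends.

During the alarm for packet $j$, the process $e^{\Gamma_t-\Gamma_{u_j}}$ is a martingale with mean one. So a wrong packet is accepted with probability at most $\epsilon/N^2$, and a frame accepts some wrong packet with probability at most $\epsilon/N$.

Suppose that a frame accepts some packet with probability at least $1/2$. The display comes from the current frame or from the last earlier frame with an acceptance. At every time it is therefore wrong with probability at most $(\epsilon/N)(1+\sum_{i\ge0}2^{-i})\le\epsilon$. Thus (3) holds.

Let $d(a)$ be the first time at which a packet generated at or after time $a$ is accepted. Then $A[t]$ counts the integers $a$ with $a\le t<d(a)$. Hence
$$\overline A\le\frac1N\sum_{a=0}^{N-1}\mathbb E[d(a)-a],\qquad \mathbb E[d(a)-a]=\mathbb E[d(a)\wedge N-a]+\mathbb P\{d(a)>N\}\,\mathbb Ed(0). \tag{4}$$

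*Proof of the upper bound in Proposition 1.* Fix $\eta\in(0,1)$. Fix $Q$ and $0<R<I(Q)$ with $(C_1-D(Q))/R<(1+\eta)\kappa$. Put
$$y=\lceil K/R\rceil,\qquad T=\lceil\sqrt{2b\ell}\,\rceil,\qquad N=T\lceil L^2\rceil .$$
Then $y$, $K$ and $\ln N$ are $o(T)$, and $T=o(b)$.

Divide the frame into periods of $T$ slots. Each period has a data interval of $y$ slots with distribution $Q$, followed by $T-y$ slots with input $x^*$. We add one rule: packet $j$ is dropped if $\Gamma_t-\Gamma_{u_j}\le-K$ at some time $t>u_j$ in its own period.

During an alarm in these $T-y$ slots, $\Gamma$ is a random walk with a fixed negative drift. So the alarm occupies $O(K)$ of them on average, and outlives the period with probability $e^{-\Omega(T)}$. We may therefore analyze the system in which every alarm is switched off at the end of its period. It differs from the true system in a given frame with probability at most $Ne^{-\Omega(T)}$, which is negligible in (4). Its periods are independent and identically distributed, and we continue them beyond the frame.

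Consider the filtration generated by the past inputs and outputs, and by the codebooks and samples of completed data intervals. Write the conditional mean of $\Gamma_t-\Gamma_{t-1}$ as $C_1(1-\lambda_t)$. Then $\lambda_t=1-D(Q)/C_1$ in data slots, $\lambda_t\in[1,2]$ in alarm slots, and $\lambda_t=0$ otherwise. Since $R<I(Q)$ and $K\to\infty$, a tentative decision is wrong with probability $o(1)$. So the mean of $\sum\lambda_t$ over one period is eventually
$$\ell'=y\,(1-D(Q)/C_1)+o(K)\le(1+\eta)\ell .$$

Call a packet *good* if it is decoded correctly, is not dropped, and $\Gamma$ gains at least $(1-\eta)C_1T$ in the rest of its period. A correct packet is dropped with probability at most $e^{-K}$, because $e^{-\Gamma}$ is then a martingale. With the law of large numbers, this shows that a packet is good with probability $1-o(1)$.

After the period of a good packet ends, that packet is accepted by the time $\Gamma$ gains a further $L'=L+2\ln N-(1-\eta)C_1T$. Let $\nu$ be the time this takes, truncated at $N$. Optional stopping, and the independence of the periods, give
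$$C_1\,\mathbb E\Big[\nu-\sum_{t\le\nu}\lambda_t\Big]\le L'+O(\ln N),\qquad \mathbb E\sum_{t\le\nu}\lambda_t\le\ell'\sum_{i\ge0}\mathbb P\{\nu>iT\}\le\ell'\Big(\frac{\mathbb E\nu}T+1\Big).$$
It follows that $\mathbb E\nu\le b-(1-\eta)T+b\ell'/T+o(T)$.

From time $a$, the wait until a period starts is at most $T$, and at most $T/2$ on average over $a$. The periods before the first good one take $o(T)$ slots in expectation. The good period takes $T$ slots. Since $b\ell'/T\le(1+\eta)T/2$,
$$\frac1N\sum_a\mathbb E[d(a)\wedge N-a]\le b+\big(1+\tfrac32\eta+o(1)\big)T,$$
and each term of the sum is at most $2b$.

By Markov's inequality, $\mathbb P\{d(a)>N\}\le2b/(N-a)$. In particular a frame accepts a packet with probability at least $1/2$, and $\mathbb Ed(0)=O(b)$. The last term of (4) thus contributes $O(b^2\ln N/N)=o(T)$. Letting $\eta\downarrow0$ completes the proof. ∎

**Remark 2.** This policy does not need all the outputs to be fed back. It is enough that the receiver echoes each tentative decision and reports each drop.

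### B. A lower bound on the tradeoff

Consider any policy that satisfies (3). Now let $Q_t$ denote the conditional distribution of $X_t$ given $\mathcal F_{t-1}$. For a pair $\omega=(s,w)$ with $s\ge1$, let $\pi_t(\omega)=\mathbb P\{M_s=w\mid\mathcal F_t\}$. Fix $\eta\in(0,1/4]$ and take $L$ large enough that $\epsilon L<\eta$. We define two stopping times:

- $\omega$ is *acquired* at $u_\omega$, the first $t$ with $\pi_t(\omega)\ge1-\eta$;
- $\omega$ is *certified* at $d_\omega$, the first $t$ with $\pi_t(\omega)\ge1-\epsilon L$.

Then $s<u_\omega\le d_\omega$. The pair $(0,M_0)$ counts as certified from the start. A displayed pair that has not been certified is wrong with conditional probability more than $\epsilon L$. By (3), the expected long-run fraction of such displays is at most $1/L$.

By Bayes' rule, the increment of $-\ln(1-\pi_t(\omega))$ in slot $t$ is $\ln\big((Q_tW)(Y_t)/(Q'_tW)(Y_t)\big)$. Here $Q'_t$ is the distribution of $X_t$ given $\mathcal F_{t-1}$ and $M_s\ne w$. This increment is bounded by $Z(Y_t)$. Its conditional mean is $\mathrm{KL}(Q_tW\|Q'_tW)$, which is at most $D(Q_t)$ by convexity. Let $\zeta^\omega_t$ be the sum of the centered increments over $(u_\omega,t]$. Since $\pi_{u_\omega-1}(\omega)<1-\eta$, every certified pair satisfies
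$$\sum_{u_\omega<t\le d_\omega}D(Q_t)\ \ge\ L-\ln(L/\eta)-Z(Y_{u_\omega})-\zeta^\omega_{d_\omega}. \tag{5}$$

*Proof of the lower bound in Proposition 1.* Starting at time $1$, divide time into frames of $N=\lceil L^2\rceil$ slots. Consider one frame and relabel its times as $0,\dots,N$. Put
$$h=(1-\eta)^3\sqrt{2b\ell},\qquad \lambda_t=1-D(Q_t)/C_1\in[0,1].$$
We have $h=o(b)$, and $b=o(h^2)$ because $K\to\infty$. Let $q$ be the number of pairs with $s\ge0$ that are acquired by time $N$.

*Step 1: every acquisition slows down confirmation.* The samples $M_0,\dots,M_{N-1}$ of the frame are independent given $\mathcal F_0$. Hence
$$\sum_{t=1}^N\mathbb EI(Q_t)\ge I(M_0^{N-1};Y_1^N\mid\mathcal F_0)\ge\sum_{s=0}^{N-1}I(M_s;Y_1^N\mid\mathcal F_0).$$
Let $r_s$ be the probability that some pair $(s,w)$ is acquired by time $N$. The difference between $K$ and the entropy of $\pi_t(s,\cdot)$ is a nonnegative submartingale. At an acquisition it is at least $(1-\eta)K-\ln2$, by Fano's inequality. So the $s$-th term on the right is at least $r_s((1-\eta)K-\ln2)$.

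An acquired pair is true with conditional probability at least $1-\eta$, and only one pair is true for each $s$. Thus $\sum_sr_s\ge(1-\eta)\mathbb Eq$. By the definition of $\kappa$, $\lambda_t\ge\kappa I(Q_t)/C_1$. For large $K$ we obtain
$$\mathbb E\sum_{t=1}^N\lambda_t\ge(1-\eta)^3\,\ell\;\mathbb Eq. \tag{6}$$

*Step 2: a sample-path bound.* For integers $0\le a\le N-3b$, let $\tilde d(a)$ be the first time at which a pair with $s\ge a$ is certified, truncated at $a+3b$. Define
$$\Lambda_a=\sum_{a+h<t\le a+b}\lambda_t,\qquad \xi_\omega=\frac1{C_1}\Big(\ln\frac L\eta+c_0\ln N+\max_{u_\omega\le t\le u_\omega+3b}|\zeta^\omega_t|\Big),$$
$$\psi_\omega(x)=\big[(h-x)^++2\xi_\omega-\eta(x-h)^+\big]^+ .$$
We claim that, on the event $\max_{t\le N}Z(Y_t)\le c_0\ln N$,
$$\tilde d(a)-a\ \ge\ b+h+(1-\eta)\Lambda_a-\sum_\omega\psi_\omega(u_\omega-a). \tag{7}$$
The sum is over the pairs with $s\ge a$ that are acquired by time $N$.

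The right side of (7) is at most $3b$, so the claim holds when the truncation is active. Otherwise $\tilde d(a)=d_\omega$ for one of these pairs. Put $x=u_\omega-a$ and $\Lambda=\sum_{u_\omega<t\le d_\omega}\lambda_t$. By (5),
$$d_\omega-a\ge x+b+\Lambda-\xi_\omega .$$
In particular $d_\omega\ge a+b-\xi_\omega+1$, and so $\Lambda_a\le\Lambda+(x-h)^++\xi_\omega$ for large $L$. Using $\Lambda\ge(1-\eta)\Lambda$, we get
$$d_\omega-a\ge x+b+(1-\eta)\Lambda_a-(1-\eta)(x-h)^+-2\xi_\omega\ge b+h+(1-\eta)\Lambda_a-\psi_\omega(x).$$
This proves (7).

*Step 3: summing over $a$.* The function $\psi_\omega$ is nonincreasing, so
$$\sum_{x\ge1}\psi_\omega(x)\le\int_0^\infty\psi_\omega(x)\,dx=\frac{h^2}2+2h\xi_\omega+\frac{2\xi_\omega^2}\eta .$$
By Doob's inequality, $\mathbb E[\xi_\omega^2\mid\mathcal F_{u_\omega}]=O(b)=o(h^2)$. The last term of (7), summed over $a$, therefore has mean at most $(1+o(1))\frac{h^2}2\mathbb Eq$.

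Apart from $O(b)$ slots at the ends of the frame, each slot occurs in at least $b-h-1$ of the sums $\Lambda_a$. The event excluded in Step 2 has probability at most $N^{-3}$ and costs $O(1)$. With (6), we obtain
$$\sum_a\mathbb E[\tilde d(a)-a]\ge N(b+h)+\Big[(1-\eta)^4(b-h-1)\ell-(1+o(1))\frac{h^2}2\Big]\mathbb Eq-O(b^2).$$
The bracket is eventually nonnegative, since $h^2/2=(1-\eta)^6b\ell$.

If the pair displayed at time $t$ has been certified, then $A[t]$ is at least the number of $a$ with $a\le t<\tilde d(a)$. This number is always $O(b)$. So uncertified displays change the long-run average by $O(b/L)=O(1)$. Averaging over frames gives $\overline A\ge b+h-O(1)$. Letting $\eta\downarrow0$ completes the proof. ∎

## IV. AAoI-Power Tradeoff Problem

We now impose a power constraint and allow any ratio of $K$ to $L$. Throughout this section,
$$L\to\infty,\qquad n=K+L,\qquad K/n\to k\in[0,1],\qquad l=1-k. \tag{8}$$
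A fixed packet size corresponds to $k=0$. We put $t_K=k/C$, $t_L=l/C_1$ and $t_0=t_K+t_L$.

### A. Deterministic scheduling formulation

A *schedule* consists of a piecewise constant input distribution $Q(t)$, $t\in\mathbb R$, and packets $(s_j,u_j,d_j)$, $j\in\mathbb Z$. It is periodic, with finitely many packets in a period. We require $s_j\le u_j\le s_{j+1}$, $u_j\le d_j\le d_{j+1}$, and
$$\int_{s_j}^{u_j}I(Q(t))\,dt\ge k,\qquad\int_{u_j}^{d_j}D(Q(t))\,dt\ge l. \tag{9}$$
The data intervals $(s_j,u_j]$ are disjoint. The confirmation intervals $(u_j,d_j]$ may overlap each other and later data intervals.

The age of a schedule is $a(t)=t-\max\{s_j:d_j\le t\}$. Put $T_j=s_{j+1}-s_j$ and $\tau_j=d_j-s_j$. As in [3], the time average of the age is
$$\bar a=\frac{\sum_jT_{j-1}(T_{j-1}/2+\tau_j)}{\sum_jT_j}, \tag{10}$$
with sums over one period. The power $\bar p$ is the time average of $c(Q(t))$.

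Let $\mathcal R(k,l)$ be the closure of the set of $(\alpha,p)$ such that some schedule has $\bar a\le\alpha$ and $\bar p\le p$. This set is convex, because we can concatenate many periods of two schedules and discard the packets that straddle the junctions. So
$$\mathcal A(p)=\min\{\alpha:(\alpha,p)\in\mathcal R(k,l)\}$$
is finite, convex and continuous for $p>0$.

**Proposition 2.** *Under (8), $A^*(K,\epsilon,p_c)/n\to\mathcal A(p_c)$ for every $p_c>0$. Without a power constraint, the least AAoI of a block policy is $(\frac32+o(1))(K/C+L/C_1)$, and FTT policies attain it.*

The proof is given in Appendix A.

### B. Optimality properties of FTT policies

Call a schedule *fixed* if it has one packet per period and $d_j\le s_{j+1}$. Appendix A realizes fixed schedules by FTT policies. Let $\mathcal R_F$ be the closed convex hull of the set of $(\alpha,p)$ such that some fixed schedule has $\bar a\le\alpha$ and $\bar p\le p$. Its points are achieved asymptotically by time-sharing FTT policies.

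**Proposition 3.** *If $(\alpha,p)\in\mathcal R(k,l)$, then $(\frac32\alpha,\frac32p)\in\mathcal R_F$ and $(2\alpha,p)\in\mathcal R_F$. The factor $\frac32$ is sharp: under (8) with $k=0$, every block policy has $\overline A\ge(\frac32-o(1))A^*(K,\epsilon)$, whatever its power.*

*Proof.* Fix $\beta\ge0$ and let $B$ be the infimum of $\bar a+\beta\bar p$ over fixed schedules. Consider any schedule, and let $E_w(t)$ be the energy it uses in $[t-w,t]$.

If $a(t)\le w$, this window contains the whole interval $[s_j,d_j]$ of the displayed packet, and $\tau_j\le a(t)$. Repeat that interval with any period $T\ge a(t)$, using a free input in between. This gives a fixed schedule, so
$$B\le a(t)+T/2+\beta E_w(t)/T. \tag{11}$$

First take $w=T=2B/3$. Then $a(t)+\beta E_w(t)/w\ge2B/3$, which also holds trivially when $a(t)>w$. Averaging over $t$ gives $\frac32(\bar a+\beta\bar p)\ge B$.

Next take $w=B/2$ and $T=B-a(t)$. Then (11) gives $\beta E_w(t)\ge(B-a(t))^2/2$. Hence $2a(t)+\beta E_w(t)/w\ge B$, which again is trivial when $a(t)>w$. So $2\bar a+\beta\bar p\ge B$.

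Both inequalities hold for all $\beta\ge0$, and the inclusions follow by convex separation.

Finally let $k=0$. The schedule with constant input $x^*$, $s_j=u_j=jT$ and $d_j=jT+1/C_1$ has $\bar a=1/C_1+T/2$. Let $T\downarrow0$ and apply Proposition 2. ∎

When $L$ is small compared with $K$, the value of overlapping packets depends on
$$\rho=\max_Q\Big[\frac{I(Q)}C+\frac{D(Q)}{C_1}\Big].$$

**Proposition 4.** *Assume (8) with $k>0$ and no power constraint.*

1. *If $t_L\le t_K/2$ and $(\rho-1)t_L\le(5-3\rho)t_K$, then $A^*(K,\epsilon)/n\to\frac32t_0$. So FTT policies are first-order optimal among all codes.*
2. *If $\rho>5/3$ and $l>0$, then $\lim A^*(K,\epsilon)/n<\frac32t_0$. So no block policy is first-order optimal.*

*Proof.* For part 1, consider any schedule and put
$$e_j=u_j-s_j-t_K\ge0,\qquad x_j=d_j-s_{j+1},\qquad r_j=t_L-(s_{j+1}-u_j)-e_{j+1}.$$
We have $T_j\ge t_K$, $\tau_j\ge t_0$ and $T_j(T_j-t_0)\ge t_0(T_j-t_0)$. Summing over a period,
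$$\sum_jT_{j-1}\Big(\frac{T_{j-1}}2+\tau_j-\frac{3t_0}2\Big)\ge\sum_j\Big[\frac{t_0}2(T_j-t_0)+t_K(\tau_j-t_0)\Big]=\sum_j\Big[t_K(x_j-r_j)-\frac{t_0}2r_j\Big].$$
By (10), it suffices to show that each term of the last sum is nonnegative. Since $d_j-u_j\ge t_L$, we have $x_j\ge r_j$. This settles the case $r_j\le0$.

If $r_j>0$, we need $r_j\le\mu x_j$, where $\mu=2t_K/(3t_K+t_L)$. The hypotheses give $\mu\ge\max(\frac12,\rho-1)$. If $x_j>t_K$, then $r_j\le t_L\le\mu x_j$. Otherwise $(s_{j+1},d_j]$ lies in the next data interval, over which $\int(1-I/C)\le e_{j+1}$. Using $D/C_1\le\rho-I/C$ in (9) gives
$$t_L\le(s_{j+1}-u_j)+(\rho-1)x_j+e_{j+1}.$$
So $r_j\le(\rho-1)x_j\le\mu x_j$. Thus $\bar a\ge\frac32t_0$, and Proposition 2 gives part 1.

For part 2, let $Q$ attain $\rho$ and let $x>0$ be small. In each period use $Q$ for time $x$, a capacity-achieving distribution for time $t_K-xI(Q)/C$, and $x^*$ for time $t_L-xD(Q)/C_1$. The first two parts form the data interval. The period is $T=t_0-(\rho-1)x$, and (9) holds with $\tau_j=T+x$. Hence $\bar a=\frac32t_0+\frac12(5-3\rho)x<\frac32t_0$. ∎

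At low power, the silence between packets confirms them for free.

**Proposition 5.** *Suppose that $k>0$ and that exactly one input, denoted $0$, has zero energy. Let $D_0=\max_z\mathrm{KL}(W_0\|W_z)$. For all sufficiently large $\beta$, the minimum of $\alpha+\beta p$ over $\mathcal R(k,l)$ equals that over $\mathcal R_F$, and is*
$$\frac l{D_0}+\inf_{Q:\,I(Q)>0}\left[\frac k{I(Q)}+\sqrt{\frac{2\beta k\,c(Q)}{I(Q)}}\,\right].$$
*Consequently, under (8), time-shared FTT policies are first-order optimal among all codes for every sufficiently small $p_c>0$.*

The proof is given in Appendix B.

## V. Tradeoff for Gaussian and Block-Fading Channels

Let one slot be a coherence block of $T_c$ symbols, so that feedback arrives once per block. The receiver observes the gain $g$ and $gX+V$, where $V\sim\mathcal{CN}(0,\sigma^2I_{T_c})$. Either $g=1$, or the gains are independent $\mathcal{CN}(0,1)$ variables. The constellation $\mathcal X\subset\mathbb C^{T_c}$ is finite and satisfies $\mathcal X=-\mathcal X$. Its peak signal-to-noise ratio per symbol is $\gamma=\max\|x\|^2/(T_c\sigma^2)>0$. Assumption (1) holds because $Z=O(|g|^2+\|V\|^2)$.

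**Proposition 6.**

1. *For these channels $C_1=4\gamma T_c$ and $\kappa=2$. So if $K\to\infty$ and $L/K\to\infty$, the least AAoI without an average power constraint, in symbol durations, is*
$$\frac{L+(2+o(1))\sqrt{KL}}{4\gamma}.$$
2. *For every binary-input output-symmetric channel satisfying (1), $\rho\le\log_23<5/3$. If $L\to\infty$ with $L\le1.6K$, then $A^*(K,\epsilon)=(\frac32+o(1))(K/C+L/C_1)$.*

*Proof.* In part 1, $\mathrm{KL}(W_x\|W_z)=\|x-z\|^2/\sigma^2$, which gives $C_1$. The parallelogram law gives $\mathrm{KL}(W_x\|W_z)+\mathrm{KL}(W_x\|W_{-z})\le C_1$. Adding (2) for $z$ and $-z$ yields $D(Q)+2I(Q)\le C_1$, so $\kappa\ge2$.

Now let $Q$ put mass $1-q$ on a point $x$ of largest norm and mass $q$ on $-x$. By (2), $C_1-D(Q)\le I(Q)+qC_1$. As $q\downarrow0$, $I(Q)\ge q\,\mathrm{KL}(W_{-x}\|QW)=q(C_1-o(1))$. Hence $\kappa\le2$.

A channel as in part 2 is a mixture of binary symmetric channels whose crossover probability is known to the receiver. Let $Q=(q,1-q)$ with $q\le\frac12$, and let $h_2$ be the binary entropy in bits. The convexity in Mrs. Gerber's lemma [16] gives $I(Q)\le Ch_2(q)$, and (2) gives $D(Q)\le(1-q)C_1$. So $\rho\le\max_q(h_2(q)+1-q)=\log_23$.

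For crossover probability $(1-v)/2$,
$$C=\sum_{i\ge1}\frac{v^{2i}}{2i(2i-1)},\qquad C_1=\sum_{i\ge1}\frac{2v^{2i}}{2i-1}.$$
Thus $C_1\ge4C$, also for mixtures. So $L\le1.6K$ implies $t_L\le0.4\,t_K$, and Proposition 4 applies along every subsequence on which $K/n$ converges. ∎

**Remark 3.** In [1], a shorter coherence time was observed to improve the tradeoff of block codes. With output feedback and in the regime of part 1, neither the fading nor the fixed coherence time affects the first two terms of the optimal AAoI.

## VI. Conclusions and Future Work

We determined the first two terms of the optimal AAoI at high reliability, over all causal codes with noiseless feedback and without a power constraint. The policy that attains them confirms about $\sqrt{L/(2\kappa K)}$ packets at a time. Block policies lose a factor $3/2$ in this regime. To first order, time-shared FTT policies never lose more than that in age and power together, and under the conditions of Propositions 4 and 5 they lose nothing.

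Several questions remain open. We have not solved the scheduling problem in closed form between these regimes. For a small fixed $K$ we determine only the first-order term. The worst-case loss of time-shared FTT policies at equal power lies between $3/2$ and $2$, and we do not know its value. Noisy feedback and exogenous packet generation are also left for future work.

## Appendix A: Proof of Proposition 2

**Achievability.** By continuity of $\mathcal A$, there is a schedule with $\bar p<p_c$ and $\bar a$ at most slightly above $\mathcal A(p_c)$. Form a frame from many periods and discard the packets that straddle its ends. At each $u_j$, extend the data interval by a short stretch with a capacity-achieving distribution. Follow it by a short stretch of $x^*$, which is added to the confirmation interval. These changes alter $\bar a$ and $\bar p$ arbitrarily little, and they make both inequalities in (9) strict.

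Scale time by $n$ and run the pipelined confirmation policy. We have $L+2\ln N=nl+o(n)$. By the random coding theorem and the law of large numbers, with probability $1-o(1)$ no alarm occurs and every packet $j$ is accepted by time $nd_j$. So (3) holds, $\overline P\to\bar p$, and (4) gives $\overline A\le n(\bar a+o(1))$.

For a fixed schedule we take one period as the frame, and obtain an FTT policy. The fixed schedule with $\tau_j=T_j=t_0$ has $\bar a=\frac32t_0$.

**Converse.** Consider a sequence of policies that satisfy (3), $\overline P\le p_c$ and $\overline A\le\alpha n$. Fix a large $H$ and a small $\delta>0$, and put $k'=(k-\delta)^+$ and $l'=(l-\delta)^+$. Divide time into frames of $N=\lfloor Hn\rfloor$ slots, relabeled as before. We use the definitions of Section III-B with $\eta=1/4$. A sample $s$ is said to be acquired or certified when its true pair $\omega(s)=(s,M_s)$ is. We extract a schedule from a typical frame. All estimates are uniform over policies and frames.

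*Step 1: two sample-path inequalities.* Let $q(a,a')$ be the number of samples $s\ge a$ acquired by time $a'$. We show that with probability $1-o(1)$,
$$\sum_{u_{\omega(s)}<t\le d_{\omega(s)}}D(Q_t)\ge L-o(n)\quad\text{for all }s\ge0\text{ with }d_{\omega(s)}\le N, \tag{12}$$
$$\sum_{a<t\le a'}\mathrm{KL}(W_{X_t}\|Q_tW)\ge q(a,a')\,(K-o(n))\quad\text{for all }0\le a<a'\le N. \tag{13}$$

For given $s$ and $u$, at most one value has $\pi_u(s,w)\ge3/4$, and it is $\mathcal F_u$-measurable. So at most $N^3$ martingale sums can occur in (5). Chernoff's bound and a union bound give (12).

For (13), fix $a$, $a'$, a set of $q\ge1$ samples $s\ge a$, and a time $t_s\le a'$ for each of them. Let $\mathcal E$ be the event that each of these samples equals its most likely value given $\mathcal F_{t_s}$. If the outputs in $(a,a']$ were drawn from $Q_tW$ regardless of the inputs, $\mathcal E$ would have probability $e^{-qK}$. By a change of measure,
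$$\mathbb P\Big\{\mathcal E,\ \sum_{a<t\le a'}\ln\frac{W_{X_t}(Y_t)}{(Q_tW)(Y_t)}\le q(K-5\ln N)\Big\}\le N^{-5q}.$$
There are at most $N^{2+2q}$ choices for each $q$, so the union of these events has probability $O(1/N)$. Given $X_t$ and the past, the $t$-th summand has mean $\mathrm{KL}(W_{X_t}\|Q_tW)$. Chernoff's bound now gives (13).

*Step 2: one input distribution for both inequalities.* Let $\phi(y)$ be the bounded vector with entries $W_x(y)/\sum_{x'}W_{x'}(y)$, and let $\Phi(Q)$ be its mean under $QW$. Then $\Phi$ is linear, and
$$\langle Q-Q',\Phi(Q)-\Phi(Q')\rangle=\int\frac{(QW-Q'W)^2}{\sum_xW_x}.$$
So $\Phi(Q)=\Phi(Q')$ implies $QW=Q'W$. Consider the functions
$$D(Q)-D(Q'),\qquad\sum_xQ'(x)\,\mathrm{KL}(W_x\|QW)-I(Q').$$
They are continuous by (1), and they vanish when $\Phi(Q)=\Phi(Q')$. By compactness they are uniformly small when $\Phi(Q)-\Phi(Q')$ is small.

Fix $\delta'>0$. Cut the frame into segments of length at most $\lceil\delta'n\rceil$, using a bounded number of them. Cut the simplex into finitely many cells of diameter at most $\delta'$. A *class* consists of the slots of one segment for which $Q_t$ lies in one cell. Let $\tilde Q_t$ be the empirical distribution of the inputs in the class of $t$. Then $\sum_tc(\tilde Q_t)=\sum_tc(X_t)$.

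Class membership is predictable. So the sums of $\phi(Y_t)-\Phi(Q_t)$ and of $\phi(Y_t)-\mathbb E[\phi(Y_t)\mid X_t]$ over a class are martingale sums with bounded increments. With probability $1-o(1)$ it follows that $\sum(\Phi(\tilde Q_t)-\Phi(Q_t))=O(n^{2/3})$ over every class. Each class then either has at most $n^{5/6}$ slots, or has $\Phi(\tilde Q_t)-\Phi(Q_t)=O(\delta')$ in all its slots.

Any interval consists of whole segments and at most two partial ones, and all the summands are bounded by $C_1$. So for $\delta'$ small enough, replacing the summands in (12) and (13) by $D(\tilde Q_t)$ and $I(\tilde Q_t)$ changes each sum by at most $\delta n/2$. Put
$$F(t)=\int_0^tI(\tilde Q_{\lceil v\rceil})\,dv,\qquad G(t)=\int_0^tD(\tilde Q_{\lceil v\rceil})\,dv .$$
For large $n$ we obtain
$$G(d_{\omega(s)})-G(u_{\omega(s)})\ge nl',\qquad F(a')-F(a)\ge q(a,a')\,nk'. \tag{14}$$

*Step 3: disjoint data intervals.* Among the samples $s\ge0$ certified by time $N$, keep those that are certified strictly before every later sample. Call them $\sigma_1<\dots<\sigma_m$, with certification times $d_1<\dots<d_m$. Let $v_j\le d_j$ be the largest acquisition time among $\sigma_1,\dots,\sigma_j$. By (14),
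$$G(d_j)-G(v_j)\ge nl',\qquad F(v_i)-F(\sigma_j)\ge(i-j+1)\,nk'\quad(i\ge j).$$

Put $s_{m+1}=N$. For $j=m,\dots,1$, let $u_j=v_j\wedge s_{j+1}$, and let $s_j$ be the largest time not exceeding $u_j$ with $F(u_j)-F(s_j)=nk'$. We check by backward induction that $s_j$ exists and $s_j\ge\sigma_j$. The induction hypothesis gives $u_j\ge\sigma_j$. If $i\ge j$ is the first index with $u_i=v_i$, then
$$F(u_j)=F(v_i)-(i-j)\,nk'\ge F(\sigma_j)+nk',$$
which proves the claim.

The packets $(s_j,u_j,d_j)$ now satisfy (9) with thresholds $nk'$ and $nl'$. Define their age with the value $0$ at time $0$. It never exceeds $N$. It is at most $A[\lfloor t\rfloor]+1$ whenever the display at time $\lfloor t\rfloor$ is correct and certified. On the exceptional events of Steps 1 and 2 we use instead a free input and no packets.

*Step 4: averaging.* Divide time by $n$. Let $V$ be the area under this age curve and $E$ the energy used. Displays that are wrong or uncertified occupy a fraction at most $\epsilon+1/L=o(1)$ of the time. So a frame chosen uniformly from sufficiently many has
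$$\mathbb EV\le H\alpha+o(1),\qquad\mathbb EE\le Hp_c+o(1).$$

Append one packet of duration $t_0$, sent with a capacity-achieving distribution and then $x^*$, and repeat the result periodically. Before this, both the final age and the time spent before any delivery were at most $\sqrt{2V}$. So the area per period is at most $(\sqrt V+\sqrt2\,t_0)^2$, which is concave in $V$. The energy per period is at most $E+t_0\max c$, and the period is at least $H$ for large $n$. Since $\mathcal R(k',l')$ is closed and convex,
$$\Big(\frac{(\sqrt{H\alpha}+\sqrt2\,t_0)^2}H,\ p_c+\frac{t_0\max c}H\Big)\in\mathcal R(k',l').$$
Letting $H\to\infty$ gives $(\alpha,p_c)\in\mathcal R(k',l')$. Stretching time by a factor $1+O(\delta)$ turns a schedule for $(k',l')$ into one for $(k,l)$ with the same power. Letting $\delta\downarrow0$ gives $\alpha\ge\mathcal A(p_c)$.

*Block policies.* Under a block policy the likelihood factorizes over blocks. So the posterior of a sample can change only in a block that starts with that sample. Hence $d_j\le\sigma_{j+1}\le s_{j+1}$ in Step 3. Every schedule produced in Step 4 then has $T_j\ge\tau_j\ge k'/C+l'/C_1$. By (10), the same limits give $\alpha\ge\frac32t_0$. ∎

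## Appendix B: Proof of Proposition 5

By (2), there is a constant $c_1$ such that, for all $Q$,
$$I(Q)\le c_1c(Q),\qquad D(Q)\le D_0(1+c_1c(Q)).$$
So $E_0=k\inf_Qc(Q)/I(Q)$ is positive. Let $B$ be the infimum in the proposition, and put $b_0=l/D_0$ and $J=B+b_0$. As $\beta\to\infty$, $\beta E_0=(\frac12+o(1))B^2$.

*Upper bound.* Let $Q$ nearly attain $B$, and put $y=k/I(Q)$ and $T=\sqrt{2\beta yc(Q)}$. Then $T=(1+o(1))B$ and $y=o(B)$, so $T\ge y+b_0$ for large $\beta$. Use $Q$ for time $y$ and input $0$ for time $T-y$. This fixed schedule has $\tau_j=y+b_0$ and $\bar a+\beta\bar p=b_0+y+T$, which is arbitrarily close to $J$.

*Lower bound.* Consider any schedule. Let $y_j=u_j-s_j$ and $h_j=(b_0-(d_j-u_j))^+$. Let $E_j$ and $E'_j$ be the energies used in $(s_j,u_j]$ and $(u_j,s_{j+1}]$. Apply the concavity of $I$ to the time average of $Q(t)$ over the data interval. This gives $E_j\ge E_0$ and $y_j+\sqrt{2\beta E_j}\ge B$. By (10), we must show that the numbers
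$$R_j=T_{j-1}(T_{j-1}/2+\tau_j-J)+\beta(E_j+E'_j)$$
have a nonnegative sum over a period. Minimizing over $T_{j-1}$ gives
$$R_j\ge\beta(E_j+E'_j)-\tfrac12\big((B-y_j+h_j)^+\big)^2\ge\beta E'_j-Jh_j\ge-Jb_0. \tag{15}$$

For large $\beta$, we have $R_j\ge0$ in each of the following cases.

- If $h_j=0$, this is immediate from (15).
- If $d_j\le s_{j+1}$, then (9) gives $h_j\le c_1E'_j$, and $\beta\ge c_1J$.
- If $y_j\ge B/4$, then $R_j\ge\beta E_0-\frac12(3B/4+b_0)^2>0$.

So $R_j<0$ implies $T_j<\tau_j<B/4+b_0$. In that case
$$R_{j+1}\ge\beta E_0-JT_j\ge(\tfrac14-o(1))B^2\ge Jb_0 .$$
Every negative term is therefore offset by the next term, and $\sum_jR_j\ge0$.

Finally, $J\to\infty$ as $\beta\to\infty$. So the convex lower boundary of $\mathcal R_F$ is unbounded as $p\downarrow0$, and its supporting multipliers $\beta$ tend to infinity. For small $p_c$, a line that supports $\mathcal R_F$ at power $p_c$ thus also supports $\mathcal R(k,l)$. The two boundaries coincide there. ∎
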